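# The Complexity of Sufficient Pruning Conditions in Gas Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a gas network extension is planned by branch-and-bound, fixing all discrete decisions leaves a non-convex feasibility problem, the active transmission problem. Humpola prunes such subproblems by solving a mixed-integer linear program (MILP) built at a reference state. We ask whether a polynomial-time rule can prune everything that this MILP prunes. Unless P = NP the answer is no, even for Weymouth pipes with a single compressor and a reference state that strictly locally minimizes the violation. For reference states within the flow bounds we identify the MILP with a graph problem, which is polynomial if the number of binding constraints or the treewidth is bounded. Finally, we show that the active transmission problem with one compressor and no operating-range constraints is NP-hard on planar networks of treewidth three, whereas for treewidth two it can be decided up to a tolerance ε in time polynomial in the input length and log(1/ε). The one-compressor hardness results use binary-encoded numbers of exponentially different magnitudes.

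**Keywords:** Network Design; Infeasibility Detection; Computational Complexity.

## 1 Introduction

Pipelines are expensive, so an operator who extends a gas network wants a proof that no cheaper extension suffices. Such a proof has to show, for many candidate networks, that no setting of the compressors meets the pressure bounds.

Humpola [12] gives a sufficient condition for this; see also Humpola and Serrano [13]. A local solver first computes a state of small violation. An MILP then checks whether the directions in which the pressures would have to move are compatible with flow conservation. If they are not, the candidate is pruned. Thus one integer program is solved inside the search tree of another, in [12] under a time limit of 15 seconds.

In this article we ask whether that expense can be avoided: *is there a polynomial-time rule that prunes whenever the MILP does, and never prunes a feasible problem?* Such a rule may prune more than the MILP, and it need not recognize every infeasible problem. Hardness of the MILP or of the feasibility problem would therefore not settle the question.

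Several related complexity results are known. Collins et al. [3] compute the flow in a passive network by convex optimization. Groß et al. [9] show that feasibility becomes NP-hard with switches, and Thürauf [20] shows that validating a booking is coNP-hard. In both reductions the number of decisions grows with the instance. We know of no earlier hardness result for a fixed nomination in a stationary Weymouth network with a bounded number of active elements. Klimm and Warode [14] trace one-parameter flows with piecewise quadratic costs. Closest to our work, Disser and Skutella [5] prove that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. Their counting gadgets rely on linear costs and saturated capacities, and a Weymouth pipe has neither.

Our constructions borrow four ideas. Scellier and Mishra [19] use paired nodes and geometrically decreasing conductances to make a network of resistors, diodes and amplifiers act as a feed-forward circuit. Perrucci and Sabia [17] use Chebyshev polynomials to encode discrete choices in one real variable. The two parallel counters of Section 5.1 follow the layout of [5]. The coloring gadget of Section 3.2 resembles the gadgets for partitions into connected parts; see van 't Hof et al. [11].

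Section 2 recalls the model and the MILP. In Section 3 we answer the question negatively, assuming P ≠ NP. Section 4 interprets the MILP as a graph problem and gives two polynomial cases, for reference states within the flow bounds. In Section 5 we determine the treewidth at which feasibility with one compressor, up to a binary-encoded tolerance, becomes hard. Section 6 lists open questions.

## 2 The Active Transmission Problem

Let $G=(V,A)$ be a connected directed graph with $m$ arcs, and let $d\in\mathbb Q^V$ be a balanced *nomination*. The variables are flows $q_a$, potentials $\pi_v=p_v|p_v|$, where $p_v$ is the pressure, and controls $y_a$. The **active transmission problem** of [12] asks for a solution of

$$\alpha_aq_a|q_a|^{k_a}-\beta_ay_a=\pi_v-\gamma_a\pi_w,\qquad \underline y_a\le y_a\le\bar y_a\qquad\forall a=(v,w)\in A,\tag{2.1a}$$

$$\sum_{a\in\delta^+(v)}q_a-\sum_{a\in\delta^-(v)}q_a=d_v\qquad\forall v\in V,\tag{2.1b}$$

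$$\underline\pi\le\pi\le\bar\pi,\qquad \underline q\le q\le\bar q,\tag{2.1c}$$

$$A_a(q_a,p_v,p_w)^T\le b_a\qquad\forall a=(v,w)\in A.\tag{2.1d}$$

We call a solution of (2.1a) and (2.1b) a *state*. The **domain relaxation** minimizes, over all states, the sum of the violations of the bounds (2.1c) and the operating ranges (2.1d).

A **one-compressor network** is an instance with rational data and no operating ranges, in which one arc $(s,t)$ is a compressor,

$$\pi_t-\pi_s=y\in[\underline y,\bar y],$$

and every other arc is a Weymouth pipe, $\alpha_aq_a|q_a|=\pi_v-\pi_w$ with $\alpha_a>0$. For each *boost* $y$, the flow is the unique minimizer of $\sum_a\alpha_a|q_a|^3/3-yq_{st}$ subject to (2.1b), as in [3]. The potentials are unique up to a common additive constant. Our constructions use negative potentials, which can be avoided by adding a constant to all potential bounds.

### 2.1 The Infeasibility Detection MILP

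Throughout, a *reference state* $(\tilde q,\tilde\pi,\tilde y)$ is a state **that satisfies the flow bounds**. The variables $s_v,s_a$ of [12, (3.8)] can then be set to zero. With $\Delta=q-\tilde q$, what remains is to maximize $z\ge0$ subject to

$$\Delta\text{ is a circulation},\qquad\underline q\le\tilde q+\Delta\le\bar q,\tag{2.2a}$$

$$\begin{aligned}x_v&\le-z\ \text{ if }\tilde\pi_v>\bar\pi_v,&\quad x_v&\le0\ \text{ if }\tilde\pi_v=\bar\pi_v,\\ x_v&\ge z\ \text{ if }\tilde\pi_v<\underline\pi_v,&x_v&\ge0\ \text{ if }\tilde\pi_v=\underline\pi_v,\end{aligned}\tag{2.2b}$$

$$x_a\in I_a,\qquad\operatorname{sgn}(x_v-x_w+x_a)\in\{0,\operatorname{sgn}(\tilde\kappa_a\Delta_a)\}\qquad\forall a=(v,w)\in A.\tag{2.2c}$$

Here $\tilde\kappa_a\in\{0,1\}$, and $I_a$ is one of $\{0\},\mathbb R_{\ge0},\mathbb R_{\le0},\mathbb R$. Both are determined by the reference state [12, (3.9)]. A pipe has $I_a=\{0\}$ and $\tilde\kappa_a=1$. An active element has $I_a=\mathbb R$ unless a control bound or a row of its operating range is *binding*, that is, attained or violated.

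We say that the MILP **prunes** if its optimal value is zero. In that case (2.1) is infeasible [12, Theorem 1].

## 3 Hardness of Pruning with a Single Compressor

Theorem 1 in Section 3.2 states that it is NP-hard to distinguish feasible one-compressor networks from those which the MILP prunes. For the proof we make one boost run through all colorings of a hypergraph.

### 3.1 Definition of Cascades and Towers

We first describe idealized networks in which a node has no effect on the nodes that feed it. Let $\rho(\xi)=\operatorname{sgn}(\xi)\sqrt{|\xi|}$.

**Definition 1.** A *cascade* has nodes $s,t,v_1,\dots,v_N$, in this order. Each *gate* $v_i$ has a nonempty set $P_i$ of earlier nodes as inputs, a rational *scale* $\sigma_i>0$ and a rational *bias* $b_i$. For $y\in[1,4]$ the *ideal potentials* are defined by $\pi^\circ_s=-y/2$, $\pi^\circ_t=y/2$ and

$$\sum_{u\in P_i}\rho\left(\frac{\pi^\circ_{v_i}-\pi^\circ_u}{\sigma_i}\right)=b_i.\tag{3.1}$$

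We require every summand to be a nonzero rational number at $y=1$.

The solution of (3.1) is unique, is monotone in the inputs, and commutes with adding a constant to all inputs. Hence it is 1-Lipschitz in the inputs for the maximum norm.

*Shifting.* For rational $c\ne0$, a gate with one input $u$, scale $|c|$ and bias $\operatorname{sgn}c$ has ideal potential $\pi^\circ_u+c$.

*Squaring.* Let two nodes have ideal potentials $\mu\pm\delta X/2$, where $\delta>0$ is rational and $\mu,X$ are functions of $y$ with $|X|\le2$. For every rational $\theta$ with $0<|\theta|<\delta/8$, two further gates produce the ideal potential

$$\mu+\theta(X^2-2).\tag{3.2}$$

For $\theta>0$, take a gate with these two inputs, scale $\sigma=\delta^2/(16\theta)$ and bias 2. Put $\xi=4\theta X/\delta$, so that $|\xi|<1$. The value $\mu+\sigma(1+\xi^2)$ exceeds the inputs by $\sigma(1\mp\xi)^2$. It therefore solves (3.1), with summands $1\mp\xi$. Since $\sigma\xi^2=\theta X^2$, a shift by $-\sigma-2\theta$ gives (3.2). For $\theta<0$, use the scale belonging to $|\theta|$ and reverse the bias and the shift.

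Now define

$$X_0=y-2,\qquad X_{j+1}=X_j^2-2.$$

All $X_j$ lie in $[-2,2]$, and at $y=1$ all equal $-1$.

**Definition 2.** Let $\omega_1,\omega_2,\dots$ be finitely many rational weights with $|\omega_j|<8^{-j}/2$. A *tower* consists of pairs $u_j^+,u_j^-$ with ideal potentials

$$\sum_{i=1}^{j}\omega_iX_i\ \pm\ \tfrac12\,8^{-j}X_j.$$

Pair 0 is obtained by shifting $t$ by $-1$ and $s$ by $+1$. Pair $j$ is obtained from pair $j-1$ by (3.2), with $\theta=\omega_j\pm8^{-j}/2$.

### 3.2 Encoding a Coloring Problem by One Boost

A hypergraph is *2-colorable* if its vertices can be colored red and blue so that no edge is monochromatic. Deciding this is NP-complete for 3-uniform hypergraphs [16].

**Theorem 1.** *From a 3-uniform hypergraph one can construct in polynomial time a one-compressor network and a rational reference state with the following properties.*

*(a) If the hypergraph is 2-colorable, then some state satisfies all bounds strictly.*

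*(b) If it is not 2-colorable, then the MILP prunes.*

*(c) In both cases the reference state is a strict local minimizer of the domain relaxation.*

*Proof:* We use Lemmas 1 and 2, which are proved at the end of this section.

Let the hypergraph have $n\ge3$ vertices and $M\ge1$ triples. Put $J=10n$ and $\theta=8^{-J}/2$. Take a tower with zero weights and pairs $0,\dots,J-1$. For each vertex $i$, apply (3.2) to pair $10i-1$ to obtain a node $g_i$ with ideal potential $\theta X_{10i}$. For each triple $e$, add two gates $e^\pm$ with inputs $\{g_i:i\in e\}$, scale $\theta$ and bias $\pm3$. At $y=1$ their summands are $\pm1$, and their ideal potentials are $0$ and $-2\theta$.

Lemma 2 with $\varepsilon=\theta/1000$ turns this cascade into a network. Its states with $\pi_s+\pi_t=0$ have potentials within $\varepsilon(y-1)$ of the ideal ones, and no flow bound is ever attained. The reference state is the one at $y=1$. We impose

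$$\pi_{e^+}\ge\frac{\theta}{200},\qquad\pi_{e^-}\le-2\theta-\frac{\theta}{200}\qquad\text{for all triples }e,\tag{3.3}$$

$$\pi_{u_1^+}\ge-\frac1{16},\qquad\pi_{u_1^-}\le\frac1{16}.\tag{3.4}$$

The reference state violates all bounds (3.3) and attains both bounds (3.4). Every other potential bound is placed at distance 2 from the reference potential. By Lemma 2 these other bounds hold strictly whenever $\pi_s+\pi_t=0$.

**Part (a).** Fix a proper coloring. By Lemma 1 with $r=10$ there is a boost for which, up to errors of $0.01$, we have $X_0=3/2$, $X_{10i}=0$ for red $i$, and $X_{10i}=-2$ for blue $i$.

Each triple has a red vertex. Hence the left side of (3.1) for $e^+$, evaluated at $\theta/100$, is at most

$$\sqrt{0.02}+2\sqrt{2.02}<3.$$

Thus $\pi^\circ_{e^+}>\theta/100$. Each triple also has a blue vertex. Hence the left side for $e^-$, evaluated at $-2\theta-\theta/100$, is at least $-\sqrt{0.02}-2\sqrt{2.02}>-3$. Thus $\pi^\circ_{e^-}<-2\theta-\theta/100$.

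The true potentials differ from the ideal ones by at most $3\varepsilon<\theta/200$, so (3.3) holds strictly. So does (3.4), because $\pi^\circ_{u_1^\pm}=\pm X_1/16$ and $X_1>0$.

**Part (b).** Suppose that (2.2) has a solution with $z>0$. Then $x_{e^+}>0>x_{e^-}$ for every triple $e$. The only arcs at $e^+$ are its three pipes. If $x_{g_i}\le0$ for all $i\in e$, then (2.2c) forces $\Delta$ to leave $e^+$ strictly on all three, which contradicts (2.2a). In the same way, $e^-$ excludes that $x_{g_i}>0$ for all $i\in e$. Coloring $i$ red exactly when $x_{g_i}>0$ is therefore proper.

**Part (c).** A state near the reference state is given by a boost $y=1+h$ with $h\ge0$ and a common shift $\tau$ of the potentials. For small $h$ and $|\tau|$, all bounds (3.3) remain violated, and $\tau$ cancels in the sum of their violations.

The map $X\mapsto X^2-2$ is 4-Lipschitz on $[-2,2]$. Apart from the shift, each $\pi_{e^\pm}$ therefore moves by at most $(\theta4^J+\varepsilon)h\le2^{-J}h$. So the total violation of (3.3) falls by at most $2M2^{-J}h\le h/100$.

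On the other hand, $X_1=-1-2h+h^2$. For $h\le1/2$ this gives

$$\pi_{u_1^+}\le-\frac{1+h}{16}+\tau,\qquad\pi_{u_1^-}\ge\frac{1+h}{16}+\tau.$$

One of the bounds (3.4) is thus violated by at least $h/16+|\tau|$. The objective increases by at least $h/20+|\tau|$. ∎

A *pruning rule* is any set of pairs (instance, reference state) in which every instance is infeasible.

**Corollary 1.** *Suppose that a pruning rule contains every pair which the MILP prunes and which consists of a one-compressor network and a strict local minimizer of its domain relaxation. Then membership in the rule is coNP-hard. It cannot be decided in polynomial time unless P = NP. It has no certificates of polynomial size, verifiable in polynomial time, unless NP = coNP.*

*Proof:* The pair from Theorem 1 belongs to the rule if and only if the hypergraph is not 2-colorable. ∎

The last statement covers dual solutions of convex relaxations, sums-of-squares identities, and spatial branching trees with linear programming certificates at the leaves, whenever these have polynomial bit size and can be checked in polynomial time.

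*Remark 1.* With many compressors, no large numbers are needed. Feed each $g_i$ from a common node through its own compressor with boost in $[1,3]$, and attach the nodes $e^\pm$ by pipes with $\alpha=1$. Give $e^\pm$ the nomination $\pm3$, and let each $g_i$ withdraw $5M$ units supplied at the common node. Require $\pm\pi_{e^\pm}\ge1.01$ and make the other bounds wide. As reference state take all boosts equal to 2, $\pi_{g_i}=0$ and $\pi_{e^\pm}=\pm1$.

A proper coloring gives a feasible state with $\pi_{g_i}=\pm1$, since $\sqrt{0.01}+2\sqrt{2.01}<3$. The proof of (b) is unchanged. So a rule that prunes whenever the MILP does is also coNP-hard for identical pipes and polynomially bounded data.

It remains to prove the two lemmas.

**Lemma 1.** *Let $r\ge10$, $Y_0=3/2$ and $Y_1,\dots,Y_n\in[-2,2]$. There is $y\in(1,4)$ with $|X_{ri}-Y_i|\le7\cdot2^{-r}$ for $i=0,\dots,n$.*

*Proof:* The map $X\mapsto X^2-2$ sends $2\cos\varphi$ to $2\cos2\varphi$. The preimages of any point of $[-2,2]$ under its $r$-th iterate therefore correspond to $2^r$ equally spaced angles. One of them lies within $7\cdot2^{-r}$ of any prescribed target. Set $X_{rn}=Y_n$ and choose $X_{r(n-1)},\dots,X_0$ backwards. Finally put $y=X_0+2$. ∎

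**Lemma 2.** *Given a cascade, its summands at $y=1$, and a rational $\varepsilon\in(0,1]$, one can construct in polynomial time a one-compressor network on the same nodes, with boost range $[1,4]$ and pipes $(v_i,u)$ for $u\in P_i$, such that the following holds. The state at $y=1$ is rational, no state attains a flow bound, and with the normalization $\pi_s+\pi_t=0$,*

$$|\pi_v(y)-\pi^\circ_v(y)|\le\varepsilon(y-1),\qquad|\pi_v(y)-\pi_v(1)|\le\tfrac12(y-1)\qquad\forall v\in V.$$

*Proof:* Let the integer $K\ge1$ bound $\sigma_i$, $|f|$ and $2/(\sigma_i|f|)$ for all gates $v_i$ and all their summands $f$ at $y=1$. Put $\lambda=\varepsilon/(9N^2K^3)$. Give the pipe $(v_i,u)$ the coefficient $\alpha=\sigma_i\lambda^{-2i}$. Its flow is then $\lambda^if_{iu}$, where

$$f_{iu}=\rho\big((\pi_{v_i}-\pi_u)/\sigma_i\big).$$

At $y=1$, take the ideal potentials, the resulting rational pipe flows, and compressor flow 1. Define the nomination as the net outflow of this flow. These values then form a state.

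Now let $y=1+h$ and $x=\pi(y)-\pi(1)$. Suppose that $x$ attains its maximum at a gate. Then no incident pipe carries less flow away from that gate than at $y=1$. By flow conservation all these flows are unchanged, so all neighbors also attain the maximum. Following inputs, we reach $s$ or $t$. The same holds for the minimum. Hence $|x_v|\le h/2$ for all $v$, which is the second estimate.

We use the elementary inequality

$$\big|f|f|-f'|f'|\big|\ge\tfrac12|f-f'|\,(|f|+|f'|).\tag{3.5}$$

Each potential difference has changed by at most $h$. By (3.5), each $f_{iu}$ has changed by at most $Kh$, and in particular $|f_{iu}|\le4K$. So pipe flows have modulus at most $4K\lambda<1$, and the compressor flow differs from 1 by at most $N\lambda Kh\le1/3$. The flow bounds $[-1,1]$ on pipes and $[0,2]$ on the compressor are never attained.

At most $N$ pipes of later gates end in $v_i$, and the flow of each has changed by at most $\lambda^{i+1}Kh$. Flow conservation at $v_i$ gives

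$$\Big|\sum_{u\in P_i}f_{iu}-b_i\Big|\le\eta:=\lambda NKh\le1.$$

Let $\pi^*$ solve (3.1) with the true potentials as inputs. Replacing $\pi_{v_i}$ by $\pi^*$ moves all summands in the same direction, so each moves by at most $\eta$. Therefore

$$|\pi_{v_i}-\pi^*|\le\sigma_i\eta(8K+\eta)\le9K^2\eta.$$

Since gates are 1-Lipschitz, induction on $i$ gives $|\pi_{v_i}-\pi^\circ_{v_i}|\le9iK^2\eta\le\varepsilon h$. ∎

## 4 Interpretation of the MILP as a Graph Problem

The instances of Theorem 1 have one active element but many binding constraints. We now show that, unless P = NP, the latter cannot be avoided. This section applies to the general model (2.1). Recall that reference states satisfy the flow bounds.

Consider a labeling $x\in\{-1,0,1\}^V$. Call an arc $a=(v,w)$ *strained* if $x_w-x_v\notin I_a$. We define a digraph $D(x)$, whose arcs we call *darts*. The arc $a$ contributes the dart $v\to w$ if $\tilde q_a<\bar q_a$, and the dart $w\to v$ if $\tilde q_a>\underline q_a$. If $a$ is strained, its dart from the smaller to the larger label is deleted.

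**Definition 3.** A labeling is a *witness* if it satisfies (2.2b) with $z=1$, and every strained arc has $\tilde\kappa_a=1$ and a dart on a directed cycle of $D(x)$.

An arc is *critical* if one of its flow bounds is attained or $I_a$ is a half-line. A node is *critical* if one of its potential bounds is binding or it is an end of a critical arc. Each binding constraint creates at most two critical nodes.

**Theorem 2.** *Let the MILP (2.2) be given for a reference state within the flow bounds.*

*(a) The MILP prunes if and only if there is no witness. Deciding this is coNP-complete.*

*(b) If there are at most $\ell$ critical nodes, with $\ell$ fixed, it can be decided in time $O((k+1)^\ell m^{1+o(1)})$, where $k$ is the number of arcs with $I_a=\mathbb R$.*

*(c) If the treewidth of $G$ is bounded, it can be decided in linear time.*

*Proof:* **Part (a).** Take a solution of (2.2) with $z>0$ and label the nodes by $\operatorname{sgn}x_v$. On a strained arc, $x_v-x_w$ has the sign of the label difference, and $x_a$ has this sign or vanishes. So (2.2c) forces $\tilde\kappa_a=1$ and forces $\Delta_a$ to run strictly from the larger to the smaller label. Decompose $\Delta$ into cycles that follow its directions. These are directed cycles of $D(\operatorname{sgn}x)$, and they cover all strained arcs.

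Conversely, given a witness, choose a directed cycle through each strained arc. Let $\Delta$ be a small positive multiple of their sum. No cancellation occurs on strained arcs, since these have only one dart. Put $x_a=0$ on strained arcs and $x_a=x_w-x_v$ on the others. This solves (2.2) with $z=1$.

A witness can be verified by computing strong components. Together with Corollary 1 this gives coNP-completeness.

**Part (b).** If no node is critical, then $x=0$ is a witness, so assume that a critical node exists. A non-critical arc with $I_a=\{0\}$ and $\tilde\kappa_a=0$ has equal end labels and both darts in every witness. We contract these arcs and merge the conditions on their ends.

Let $G_0$ be the undirected graph of the remaining non-critical arcs. Each of them is either *free*, meaning $I_a=\mathbb R$, or has $I_a=\{0\}$ and $\tilde\kappa_a=1$. Since $G$ is connected, every component of $G_0$ contains a critical node. A *region* of a labeling is a maximal connected set of equally labeled nodes in $G_0$.

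Take a witness $x$ with the fewest regions. We claim that each region contains a critical node. If a region contains none, then all arcs leaving it belong to $G_0$ and lead to other labels. Give it a neighboring label closest to its own. Every label difference keeps its sign or becomes zero. So no arc becomes strained and no dart is lost, and we obtain a witness with fewer regions. This proves the claim, and there are at most $\ell$ regions $R_1,R_2,\dots$.

Let $F$ be a spanning forest of the graph that the free arcs form on the regions, so $|F|<\ell$. Let $T$ consist of the critical nodes and the ends of $F$. The *pattern* of $x$ records $F$, the sets $T\cap R_i$, the labels of the regions, and which regions are adjacent in $G_0$. For fixed $\ell$ there are $O((k+1)^\ell)$ possible patterns.

For each possible pattern we search $G_0$ for disjoint connected sets $R_i'$ that contain the prescribed parts of $T$ and have at least the prescribed adjacencies. This is rooted minor containment with a bounded number of roots and branch sets. It is solvable in polynomial time [18], and in time $m^{1+o(1)}$ including the construction of the sets [15, Theorem 1.1]. If the sets exist, we grow them along $G_0$ to a partition of the nodes. We label them as the pattern prescribes and check whether this labeling $x'$ is a witness.

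It remains to show that the check succeeds for the pattern of $x$. Each $R_i'$ is strongly connected in $D(x')$. Moreover, if $D(x)$ has a dart from $R_i$ to $R_j$, then $R_j'$ is reachable from $R_i'$ in $D(x')$:

- A dart of a critical arc is still present, because its ends lie in $T$.
- A dart of a free arc can be replaced by a path through $F$.
- Any other dart between regions runs from a larger to a smaller label. Some arc of $G_0$ joins $R_i'$ and $R_j'$, and it has a dart in this direction.

Hence every strained critical arc still lies on a directed cycle.

Now let an arc of $G_0$ be strained under $x'$, with ends in $R_i'$ and $R_j'$. Then $R_i$ and $R_j$ lie in one component of $G_0$. This component lies in one strong component of $D(x)$, because each of its arcs has two darts or lies on a directed cycle. So $R_i'$ and $R_j'$ are mutually reachable in $D(x')$, and the arc lies on a directed cycle. Thus $x'$ is a witness.

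**Part (c).** Definition 3 involves only node sets, finitely many types of nodes and arcs, and reachability. It is therefore expressible in monadic second-order logic. Such properties can be decided in linear time on graphs of bounded treewidth [2, 4]. ∎

## 5 One Compressor in Networks of Small Treewidth

By Theorem 2 the MILP is easy for bounded treewidth. We now show that the feasibility problem itself is hard at treewidth three, and that this threshold is sharp.

### 5.1 Treewidth Three

**Theorem 3.** *Given a one-compressor network and a binary-encoded rational $\varepsilon>0$, it is NP-hard to distinguish whether (2.1) is feasible or remains infeasible after the bounds (2.1c) are widened by $\varepsilon$. This holds for planar networks of maximum degree three and treewidth at most three. It also holds if all but three potential bounds are dropped.*

*Proof:* We reduce from PARTITION [8]. Given positive integers $c_1,\dots,c_n$ with sum $S$, the question is whether $\sum_i\chi_ic_i=0$ for some signs $\chi_i\in\{\pm1\}$.

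Put $r=10+\lceil\log_2S\rceil$, $J=rn+1$ and $\omega=8^{-J}/(4S)$. Define

$$U=\sum_ic_iX_{ri},\qquad W=\sum_ic_i(4-X_{ri}^2)=2S-\sum_ic_iX_{ri+1}.$$

Build two towers, one for each sign, with weights $\omega_{ri}=\pm\omega c_i$ and $\omega_{ri+1}=-\omega c_i$ for $i=1,\dots,n$, and all other weights zero. Stop at pair $J-1$ and apply (3.2) once more with $\theta=\omega_J$. This gives nodes $g^\pm$ with ideal potentials $\omega(\pm U+W-2S)$. Add a gate $o$ with inputs $s,t$, scale $1/2$ and bias 0. Its ideal potential is 0, and its summands at $y=1$ are $\pm1$.

Apply Lemma 2 with accuracy $\omega/100$, so that all errors are at most $0.03\,\omega$. Require

$$\pi_{g^+}\le\omega(1-2S),\qquad\pi_{g^-}\le\omega(1-2S),\qquad\pi_o\ge-\omega/10.$$

Drop the other potential bounds, or place them at distance 2 from the potentials at $y=1$. Put $\varepsilon=\omega/10$.

If a partition exists, apply Lemma 1 with $Y_i=2\chi_i$. Since $7\cdot2^{-r}\le1/(100S)$, we obtain $|U|\le0.01$ and $W\le0.04$. The normalized state is feasible.

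Conversely, let a state satisfy the widened bounds, and let $\tau$ be its shift from the normalized state. The bound at $o$ gives $\tau\ge-0.23\,\omega$. The bounds at $g^\pm$ then give $|U|+W\le1.36$. Choose signs $\chi_i$ with $\chi_iX_{ri}\ge0$. Then

$$|2\chi_i-X_{ri}|=2-|X_{ri}|\le\tfrac12(4-X_{ri}^2),$$

so $2|\sum_i\chi_ic_i|\le|U|+W/2<2$. The sum is an integer, so it vanishes.

To obtain degree three, split the initial shifts. Shift $t$ by $-1/2$ to a node $t'$ and $s$ by $1/2$ to a node $s'$. Let each tower obtain its own pair 0 from $t',s'$ by a second such shift. Every node now has degree at most three.

Each pair of a tower, except the last, forms a 4-cycle with its two squaring gates. Consecutive 4-cycles are joined by two pipes and can be drawn concentrically, with the last pair and $g^\pm$ innermost. The two towers lie in parallel between $s'$ and $t'$, so the network is planar.

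Finally, each tower consists of layers of at most two nodes, with pipes only between consecutive layers. Regard $\{s',t'\}$ as the first layer of both towers. The unions of consecutive layers, together with $\{s,t,s',t'\}$ and $\{s,t,o\}$, form a tree decomposition of width three. ∎

### 5.2 Treewidth Two

For treewidth two all flows are monotone in the boost, but differences of potentials need not be, so bisection does not apply. We instead approximate the entire family of states by polynomially many polynomial pieces.

**Theorem 4.** *Let a one-compressor network have treewidth at most two, counting the compressor arc, and let $\varepsilon\in(0,1)$. In time polynomial in the encoding length and $\log(1/\varepsilon)$, one can correctly assert either that (2.1) is infeasible or that it is feasible after the bounds (2.1c) are widened by $\varepsilon$.*

*Proof:* We write poly for a polynomial in the encoding length and $\log(1/\varepsilon)$, and we normalize $\pi_s=0$.

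**Step 1: smoothing.** For $0<\nu\le1$, replace the pipe laws by

$$\phi_a(q)=\alpha_aq\sqrt{q^2+\nu^2}.$$

This changes each law by at most $\alpha_a\nu^2/2$. The smoothed flow minimizes $\sum_a\alpha_a(q_a^2+\nu^2)^{3/2}/3-yq_{st}$ subject to (2.1b), and $q_{st}$ is determined by the pipe flows. Comparison with a fixed flow bounds the minimizer by $2^{\rm poly}$, uniformly for $0\le\nu\le1$.

The difference $\Delta$ of the smoothed and the true flow is a circulation, so it is orthogonal to all vectors of potential differences. With (3.5) this gives

$$\sum_a\alpha_a|\Delta_a|^3\le\nu^2\sum_a\alpha_a|\Delta_a|.$$

We can thus fix $\nu=2^{-\rm poly}$ so that smoothing changes no flow and no potential by more than $\varepsilon/8$. The smoothed objective is strongly convex in the pipe flows, with modulus at least $2^{-\rm poly}$. The ellipsoid method [10] therefore computes the smoothed state at a rational boost to polynomially many bits in polynomial time.

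**Step 2: linear networks.** For resistances $r_a>0$ on the pipes, let $g(r)$ be the circulation for which some $x$ satisfies $x_t-x_s=1$ and $r_ag_a=x_v-x_w$ on all pipes. By Kirchhoff's formula, $g_a=N_a(r)/N(r)$. Here $N$ is a sum of monomials of degree at most $m$. The numerator $N_a$ is a signed sum of such monomials, and each sign is the relative direction of $a$ and $(s,t)$ on a cycle through both.

A graph of treewidth at most two has no $K_4$ minor. By Duffin's theorem [6], all cycles through two given arcs of such a graph traverse them in the same relative direction. So the terms of $N_a$ have one sign, and the sign of $g_a$ does not depend on $r$. As no cancellation occurs, for positive $r$ and *complex* $r'$ we have

$$\max_b|r_b'/r_b-1|\le\frac1{20m}\quad\Longrightarrow\quad|g_a(r')-g_a(r)|\le\tfrac18|g_a(r)|.\tag{5.1}$$

Indeed, each monomial has relative error at most $e^{1/20}-1<0.052$, and hence so have $N_a$ and $N$.

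**Step 3: analytic continuation.** Fix a boost $y_0$ with smoothed flow $q$, and put $\zeta_a=\sqrt{q_a^2+\nu^2}$. On the complex disc $|\Delta_a|<\zeta_a$, the function $\phi_a(q_a+\Delta_a)$ is holomorphic and bounded by $4\alpha_a\zeta_a^2$. Consider the secant slope

$$r_a(\Delta_a)=\frac{\phi_a(q_a+\Delta_a)-\phi_a(q_a)}{\Delta_a},\qquad r_a(0)=\phi_a'(q_a)\ge\alpha_a\zeta_a.$$

By Cauchy's estimates, $|r_a(\Delta_a)/r_a(0)-1|\le4/(99m)<1/(20m)$ on the polydisc

$$\mathcal P=\{\Delta:\ |\Delta_a|<\zeta_a/(100m)\text{ for all pipes }a\}.$$

Write $g_a=g_a(r(0))$ and define

$$R=\min\Big\{16(\bar y-\underline y)+1,\ \min_{\text{pipes }a:\ g_a\ne0}\frac{\zeta_a}{200m|g_a|}\Big\}.$$

For complex $|h|<R$, the map $\Delta\mapsto h\,g(r(\Delta))$, restricted to the pipe coordinates, sends $\mathcal P$ into $\frac9{16}\mathcal P$ by (5.1). The Earle–Hamilton theorem [7] states that the iterates of a holomorphic map sending a bounded domain strictly inside itself converge to a unique fixed point.

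Starting at 0, the iterates are holomorphic in $h$, uniformly bounded, and real for real $h$. By Vitali's theorem so is their limit $\Delta(h)$. For real $h$, the fixed-point equation says that $q+\Delta(h)$ is the smoothed flow at $y_0+h$. Hence all smoothed flows and potentials extend holomorphically to $|y-y_0|<R$, where they are bounded by $2^{\rm poly}$.

**Step 4: the number of pieces.** Starting at $\underline y$, advance by dyadic steps $h\in[R/16,R/8]$ until $\bar y$ is passed. We have $R\ge2^{-\rm poly}$, and by Step 1 and (5.1) we can compute $R$ up to a factor 1.1. So such steps can be found in polynomial time.

In each step but the last, $R$ is attained by some pipe $a$. By (5.1),

$$|\Delta_a(h)|\ge\tfrac78h|g_a|\ge\frac{\zeta_a}{4000m}.$$

The function $\operatorname{arsinh}(q_a/\nu)$ has derivative $(q_a^2+\nu^2)^{-1/2}$, which is at least $1/(2\zeta_a)$ during the step. It therefore changes by at least $1/(8000m)$.

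Each $q_a$ is monotone in $y$, because its derivative $g_a$ has a fixed sign. The total variation of $\operatorname{arsinh}(q_a/\nu)$ over $[\underline y,\bar y]$ is thus at most poly. Hence the number of steps is at most poly.

**Step 5: the decision.** On each piece, interpolate every smoothed flow and potential at $D+1$ equally spaced points. The piece has length at most $R/8$, so Cauchy's estimates bound the interpolation error by $2^{\rm poly}7^{-D}$. Errors in the data are amplified by at most $2^{O(D)}$. With $D={\rm poly}$ we obtain rational polynomials $Q_a(y)$ and $\Pi_v(y)$ within $\varepsilon/4$ of the true flows and potentials.

Now test whether some $y\in[\underline y,\bar y]$ in the piece satisfies

$$\underline q_a-\frac\varepsilon4\le Q_a(y)\le\bar q_a+\frac\varepsilon4\quad\forall a,\qquad\Pi_v(y)-\Pi_w(y)\le\bar\pi_v-\underline\pi_w+\frac\varepsilon2\quad\forall v,w.$$

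This is a system of univariate polynomial inequalities, and it can be decided in polynomial time [1]. Every feasible boost satisfies the system of its piece. So if no piece has a solution, (2.1) is infeasible.

At a solution, the true flows violate their bounds by at most $\varepsilon/2$, and $\pi_v-\pi_w\le\bar\pi_v-\underline\pi_w+\varepsilon$ for all $v,w$. A common shift then brings all potentials within $\varepsilon/2$ of their intervals. ∎

## 6 Conclusions and Outlook

Unless P = NP, no polynomial-time rule prunes everything that Humpola's MILP prunes, even with a single compressor. For reference states within the flow bounds, the MILP is polynomial when few constraints are binding, however many active elements there are. It is also polynomial for bounded treewidth, although the feasibility problem is NP-hard with one compressor at treewidth three. These are worst-case statements, and we have not tested the algorithms computationally.

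Three questions remain open here. Do Theorems 1 and 3 hold with polynomially bounded data? Does Theorem 2 extend to reference states that violate flow bounds? Can the tolerance in Theorem 4 be removed?
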